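# Counting Inversions: A Short Proof That $k$-NN Attention Keeps the Relevant Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-NN attention, each query attends only to its $k$ highest-scoring keys. The main guarantee of Wang et al. (KVT) is that, among $n$ keys of dimension $d$, the top $O(nd^{2\kappa+\tau-1})$ contain every relevant key with high probability. Their proof follows the screening analysis of Fan and Lv and imports three of its random matrix lemmas. We give a self-contained proof of about one page. It bounds the probability that two keys are ranked in the wrong order by one exponential moment, and then applies Markov's inequality. The result is stronger: fewer keys are needed, and a factor $\log d$ disappears from the exponent of the failure probability. We also correct the two other lemmas of KVT and prove the corrected statements in a few lines each.

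## 1 Introduction

Self-attention [1] mixes each image patch with all the others, including background and clutter. Wang et al. [2] restrict each query to its $k$ best keys and report gains on eleven vision transformers. This truncation is safe only if the relevant keys survive it. Lemma 3 of [2] states that they do. It is the deepest of the three results in that paper, and the only one that analyses which keys are selected. We therefore take it as the main theorem.

The existing proof is long because it estimates the *sizes* of the scores. It splits the score vector into signal and noise, bounds the norm of each part, and then bounds the relevant coordinates of each part. This requires the law of the singular vectors of the key matrix and several deviation inequalities.

However, selection depends only on the *order* of the scores. Few keys can be strongly correlated with the query. Any other key overtakes a relevant key only if a certain inner product has the wrong sign. We bound the probability of this event directly, treating signal and noise together. The only tools are the inequalities of Markov, Jensen and Cauchy–Schwarz, and two one-dimensional Gaussian integrals.

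## 2 Related Work

### 2.1 Top-$k$ Attention and Screening

Top-$k$ attention was used for language by Zhao et al. [3] and for vision in [2]. Its analysis in [2] adapts the proof of Theorem 1 of Fan and Lv [4], with keys as predictors and the query as the response. Lv [5] verified the eigenvalue hypothesis of [4] for a class of elliptical laws.

Later screening proofs use uniform convergence of all the scores. Examples are Fan and Song [6] and, for Gaussian designs, Wang, Leng and Dunson [7]. These assume independent samples with explicit tail bounds, and they pay a factor $n$ in the failure probability. They therefore do not give the statement of [2]. Our bound on the number of strongly correlated keys is the one used for Theorem 5 of [6].

### 2.2 Random Projections

Durrant and Kabán [8] and Kabán [9] bound the probability that a random projection changes the sign of an inner product. Closest to our argument, Luan et al. [10, Lemmas 1 and 2] combine such a bound with a union bound to control recall in text retrieval. They treat noiseless Gaussian or Rademacher projections. Exponential moments and polarization are standard in this area [9, 11], and the comparison of a spherical vector with a Gaussian one by Jensen's inequality is folklore.

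Our contribution is a short sign bound that allows both noise and an arbitrary rotation-invariant matrix, together with the observation that this bound is the only probabilistic estimate the theorem needs.

## 3 $k$-NN Attention

### 3.1 Definition

The patches $x_1,\dots,x_n$ are row vectors. Their queries, keys and values are $q_i=x_iW_Q$, $k_i=x_iW_K$ and $v_i=x_iW_V$, all in $\mathbb R^d$. Fix a query $q=q_l$, and let $S$ index the $k$ largest scores $qk_i^\top$. The output is

$$
\hat V_l=\sum_{i\in S}p_iv_i,\qquad p_i=\frac{\exp(qk_i^\top/\sqrt d)}{\sum_{j\in S}\exp(qk_j^\top/\sqrt d)} .
$$

Vanilla attention is the case $k=n$.

### 3.2 Theoretical Analysis

We state the results informally here. The supplement contains the assumptions, formal statements and complete proofs.

**Keeping the relevant patches.** Let $\mathcal M^*$ be the set of relevant keys, let $s=|\mathcal M^*|$, and put

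$$
N=\sum_{j=1}^n\mathbb 1\Big(qk_j^\top\ge\min_{i\in\mathcal M^*}qk_i^\top\Big).
$$

Every $k\ge N$ retains all relevant keys. Suppose that these keys have covariance at least of order $d^{-\kappa}$ with the query, and that the covariance matrix of the keys has norm $O(d^\tau)$.

**Theorem 1 (informal).** *In the model of [2], with probability $1-O(se^{-Cd^{1-2\kappa}})$,*

$$
N\le O(d^{2\kappa+\tau})+ne^{-Cd^{1-2\kappa}}=O(nd^{2\kappa+\tau-1}).
$$

Lemma 3 of [2] is the last bound, with the larger failure probability $O(se^{-Cd^{1-2\kappa}/\log d})$. No upper bound on $n$ is assumed. When $\log n\le Cd^{1-2\kappa}$, the first bound is $O(d^{2\kappa+\tau})$, the size familiar from [6].

**Gradient scale.** The other two results are independent of Theorem 1. We number them as in [2].

**Lemma 1 (informal).** *The derivatives of $\hat V_l$ in $W_Q$ and $W_K$ are linear in the attention-weighted covariance of the patches.*

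**Noisy patch distillation.** Let $\bar v$ be the common mean of the relevant values, and let $\rho_k$ be the fraction of selected patches that are noisy.

**Lemma 2 (informal).** *Suppose that the values are bounded, the relevant patches are selected, and the selected logits differ by $O(k^{-1/2})$. Then, with high probability, $\|\hat V_l-\bar v\|_\infty=O(k^{-1/2}+\rho_k)$, up to a logarithmic factor in the first term.*

The logit condition holds, for example, when the scores are bounded and $k=O(d)$. Lemma 2 is a corrected statement. The formal version printed in [2] is false, as the next section shows.

## 4 Examples on the Hypotheses

### 4.1 The Impact of Rotation Invariance

The proof in [2] uses rotation invariance of the whitened keys, as in [4], although this is missing from the listed assumptions. It cannot simply be omitted.

Take $n=9d+1$ and $q=k_1+\epsilon$, where $\epsilon,k_2,\dots,k_n$ are independent standard Gaussian vectors. Independently, let each entry of $k_1$ equal $\pm e^{d/2}$ with probability $e^{-d}/2$ each, and $0$ otherwise. The keys have identity covariance, so $\kappa=\tau=0$. Also $k_1=0$ with probability at least $1-de^{-d}$.

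The singular values of the $9d\times d$ Gaussian block lie in $[\sqrt d,5\sqrt d]$ with probability at least $1-2e^{-d/2}$ [12, Corollary 5.35]. Hence, for large $d$, every hypothesis in the supplement holds except invariance. Yet given $k_1=0$, the count $N-1$ is binomial with parameters $9d$ and $1/2$, while the claimed bound is $O(1)$.

### 4.2 The Impact of Unequal Logits

In the formal distillation lemma of [2], take $d=100$, identity weight matrices, and all patch means equal to $e_1$. In the notation of that lemma, take $\nu_1=\nu_4=\nu_5=\nu_6=1$, $\nu_2=1/2$, $\delta=1/10$ and $k_1=k$. Its hypotheses hold for small $\sigma$. As $\sigma\to0$, its upper bound on a norm tends to $7(e^{-1/20}-1)<0$.

The informal rate also needs a condition on the logits. Take $d=1$, $k=n$, unit weights and independent uniform signs $x_i$. Then $\bar v=0$ and $\rho_k=0$. By the law of large numbers, however, $\hat V_l\to\tanh x_l\ne0$.

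## 5 Conclusion

The screening guarantee for $k$-NN attention follows from comparing keys two at a time. One exponential moment controls each comparison, and Markov's inequality controls the number of mistakes. This replaces the random matrix estimates of the earlier proof and improves both its count and its failure probability.

# Supplemental Material

## A Differences with the KVT Paper

**Similarities.** Assumptions 1 and 2 below are Assumptions 3.1 and 3.2 of [2], in the form in which the proof there uses them. The printed text needs three clarifications.

- The matrix $\Sigma$ is printed as $KK^\top$, which is singular for $n>d$. The proof uses it, as in [4], as the population covariance of keys normalized to unit variance.
- The exceptional eigenvalue event is empty as printed. It should read "$\lambda_{\max}>c_4$ or $\lambda_{\min}<1/c_4$", as in [5, Definition 1].
- Rotation invariance enters in the first display of that proof, where the eigenvectors are uniformly distributed. They are later also taken to be independent of the eigenvalues.

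**Differences.** We need the eigenvalue hypothesis only for the full matrix, not for its submatrices. We do not need the columns of $K$ to be independent. The proofs below use no result of [2] or [4].

## B Proof

**Notations.** Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th basis vector. The matrix $K\in\mathbb R^{n\times d}$ has rows $k_i$. For a scalar $g\sim\mathcal N(0,1)$ we use

$$
\mathbb Ee^{\theta g}=e^{\theta^2/2}\quad(\theta\in\mathbb R),\qquad \mathbb Ee^{\theta g^2}=(1-2\theta)^{-1/2}\quad(\theta<1/2).
$$

### Proof of Theorem 1

**Assumption 1.** We have $K=\Sigma^{1/2}Z$ and $q=\beta K+\epsilon$, where:

1. $\beta$ is a fixed vector with nonnegative entries and support $\mathcal M^*$ of size $s\ge1$;
2. $\Sigma$ is a fixed positive semidefinite matrix with unit diagonal;
3. $OZZ^\top O^\top$ has the same law as $ZZ^\top$ for every orthogonal matrix $O$;
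4. $\epsilon\sim\mathcal N(0,\sigma^2I_d)$ is independent of $Z$.

Item 3 holds, in particular, when the columns of $Z$ are independent and spherically symmetric, as in [4].

Let $\lambda=(\lambda_1,\dots,\lambda_d)$ list the eigenvalues of $Z^\top Z/n$ in decreasing order, and put $\gamma_j=(\beta\Sigma)_j$.

**Assumption 2.** There are constants $L\ge1$, $\kappa,\tau\ge0$ and $C_1,V,c_0,c_7>0$ such that:

1. the event $\mathcal E=\{1/L\le\lambda_j\le L\text{ for all }j\}$ has probability at least $1-e^{-C_1d}$;
2. $\beta\Sigma\beta^\top+\sigma^2\le V$, and $\gamma_i\ge\gamma:=c_0d^{-\kappa}$ for all $i\in\mathcal M^*$;
3. $\lambda_{\max}(\Sigma)\le\Lambda:=c_7d^\tau$.

In the language of [2], $\beta\Sigma\beta^\top+\sigma^2=\operatorname{var}(q)$ and $\gamma_i=\beta_i\operatorname{cov}(\beta_i^{-1}q,k_i)$. The hypotheses there thus give ours with $L=c_4$ and $c_0=c_5c_6$. Item 1 forces $d\le n$.

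**Theorem 1 (formal statement).** *Under Assumptions 1 and 2, put $C=c_0^2/(256L^2V)$ and $\eta=\exp(-Cd^{1-2\kappa})$. With probability at least $1-e^{-C_1d}-s\eta$,*

$$
N\le\frac{4\Lambda V}{\gamma^2}+n\eta\le\Big(\frac{4c_7V}{c_0^2}+\frac1C\Big)\,nd^{2\kappa+\tau-1}.\tag{1}
$$

The failure probability is at most $2s\exp(-\min(C,C_1)d^{1-2\kappa})$, so this contains the formal statement of Lemma 3 of [2]. The condition $2\kappa+\tau<1$ imposed there serves only to make the bound $o(n)$.

We first compare $Z$ with a Gaussian, then bound the probability of a wrong sign, and finally count.

**Lemma A.** *Fix $x\in\mathbb R^n$ and $\theta\in\mathbb R$. Whenever $2\theta\lambda_j\|x\|^2<1$ for all $j$,*

$$
\mathbb E\big[e^{\theta\|xZ\|^2}\,\big|\,\lambda\big]\le\prod_{j=1}^d\big(1-2\theta\lambda_j\|x\|^2\big)^{-1/2}.
$$

*Proof.* By scaling, assume $\|x\|=1$. By invariance, the joint law of $(\lambda,\|xZ\|^2)$ is the same for all unit vectors $x$. We may therefore take $x$ uniform on the sphere and independent of $Z$. Diagonalizing $ZZ^\top$ shows that, given $\lambda$, the variable $\|xZ\|^2$ has the law of $n\sum_{j\le d}\lambda_ju_j^2$, where $u=g/\|g\|$ and $g\sim\mathcal N(0,I_n)$.

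Hold $\lambda$ fixed. Since $\|g\|^2$ is independent of $u$ and has mean $n$,

$$
n\sum_{j\le d}\lambda_ju_j^2=\mathbb E\Big[\sum_{j\le d}\lambda_jg_j^2\,\Big|\,u\Big].
$$

By Jensen's inequality, the expectation in the lemma is at most $\mathbb E\exp(\theta\sum_j\lambda_jg_j^2)$, which is the stated product. ∎

**Lemma B.** *Let $\xi\sim\mathcal N(0,r^2I_d)$ be independent of $Z$. Fix $a,b\in\mathbb R^n$ with $\|a\|\le1$, $\|b\|^2+r^2\le1$ and $\langle a,b\rangle\ge\rho>0$. Then $X=\langle aZ,\,bZ+\xi\rangle$ satisfies*

$$
\mathbb P(\{X\le0\}\cap\mathcal E)\le e^{-d\rho^2/(8L^2)}.
$$

*Proof.* Note that $\rho\le1$. Put

$$
t=\frac{\rho}{6L},\qquad w=b-tr^2a,\qquad x=a-w,\qquad y=a+w.
$$

Since $\langle a,b\rangle>0$, we have $\|w\|^2\le\|b\|^2+t^2r^4\le1$. Hence

$$
\|y\|^2-\|x\|^2=4\langle a,w\rangle\ge4(\rho-t),\qquad \|x\|\|y\|\le\|a\|^2+\|w\|^2\le2.\tag{2}
$$

Integrating out the noise simply replaces $b$ by $w$:

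$$
\mathbb P(X\le0\mid Z)\le\mathbb E[e^{-2tX}\mid Z]=e^{-2t\langle aZ,wZ\rangle}=e^{t\|xZ\|^2/2}\,e^{-t\|yZ\|^2/2}.\tag{3}
$$

On $\mathcal E$ we have $t+2t\lambda_j\le3tL=\rho/2$, so (2) gives

$$
\begin{aligned}
D_j&:=(1-2t\lambda_j\|x\|^2)(1+2t\lambda_j\|y\|^2)\\
&\ge1+8t\lambda_j(\rho-t-2t\lambda_j)\ \ge\ 1+\frac{2\rho^2}{3L^2}\ \ge\ e^{\rho^2/(2L^2)}.
\end{aligned}
$$

The last step uses $e^{z/2}\le1+2z/3$ for $0\le z\le1$. In particular, both factors of $D_j$ are positive. Take the expectation of (3) given $\lambda$, and apply Cauchy–Schwarz and then Lemma A with $\theta=\pm t$. On $\mathcal E$ this yields

$$
\mathbb P(X\le0\mid\lambda)\le\prod_{j=1}^dD_j^{-1/4}\le e^{-d\rho^2/(8L^2)}.\qquad∎
$$

*Proof of Theorem 1.* Let $H=\{j:\gamma_j>\gamma/2\}$. Since $\sum_j\gamma_j^2=\beta\Sigma^2\beta^\top\le\Lambda V$, we have $|H|\le4\Lambda V/\gamma^2$.

Call a pair $(i,j)$ with $i\in\mathcal M^*$ and $j\notin H$ an *inversion* if $qk_j^\top\ge qk_i^\top$. Let $J$ be the number of inversions. Every key counted by $N$ lies in $H$ or is the second member of an inversion, so $N\le|H|+J$.

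For each pair $i\in\mathcal M^*$, $j\notin H$, apply Lemma B with

$$
a=\tfrac12(e_i-e_j)\Sigma^{1/2},\qquad b=\frac{\beta\Sigma^{1/2}}{\sqrt V},\qquad \xi=\frac{\epsilon}{\sqrt V},\qquad\rho=\frac{\gamma}{4\sqrt V}.
$$

The unit diagonal of $\Sigma$ gives $\|a\|\le1$. Assumption 2.2 gives $\|b\|^2+\sigma^2/V\le1$ and $\langle a,b\rangle=(\gamma_i-\gamma_j)/(2\sqrt V)\ge\rho$. Here $X=(qk_i^\top-qk_j^\top)/(2\sqrt V)$. So the probability that $\mathcal E$ holds and $(i,j)$ is an inversion is at most $e^{-d\gamma^2/(128L^2V)}=\eta^2$.

There are at most $sn$ pairs, so Markov's inequality gives

$$
\mathbb P(J>n\eta)\le\mathbb P(\mathcal E^c)+\frac{\mathbb E[J\mathbb 1_{\mathcal E}]}{n\eta}\le e^{-C_1d}+s\eta.
$$

This proves the first inequality in (1). The second follows from $d\le n$, $\tau\ge0$ and $\eta\le1/(Cd^{1-2\kappa})$. ∎

### Proof of Lemma 1

Put $\bar x=\sum_{m\in S}p_mx_m$ and $\operatorname{Var}_p(x)=\sum_{m\in S}p_m(x_m-\bar x)^\top(x_m-\bar x)$. Let $W_{K,j}$ be the $j$-th column of $W_K$.

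**Lemma 1 (formal statement).** *If $k=n$, or if the $k$-th and $(k+1)$-st largest scores differ, then*

$$
\frac{\partial\hat V_l}{\partial W_{Q,ij}}=\frac{x_{li}}{\sqrt d}\,W_{K,j}^\top\operatorname{Var}_p(x)W_V,\qquad
\frac{\partial\hat V_l}{\partial W_{K,ij}}=\frac{q_{lj}}{\sqrt d}\,e_i\operatorname{Var}_p(x)W_V.
$$

The first formula is that of [2], with the factor $d^{-1/2}$ restored. The second corrects the formula obtained there by exchanging $Q$ and $K$.

*Proof.* The set $S$ is locally constant. The $m$-th logit has derivative $hx_m^\top$, where $h=x_{li}W_{K,j}^\top/\sqrt d$ in the first case and $h=q_{lj}e_i/\sqrt d$ in the second. Hence $p_m$ has derivative $p_mh(x_m-\bar x)^\top$. Multiplying by $x_mW_V$ and summing over $S$ gives $h\operatorname{Var}_p(x)W_V$. ∎

### Proof of Lemma 2

**Assumption 3.** The relevant patches form a fixed set $R$. The vectors $z_i=v_i-\bar v$, $i\in R$, are independent, and their coordinates satisfy $\mathbb Ee^{\theta z_{ij}}\le e^{\nu^2\theta^2/2}$ for all real $\theta$.

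Define $z_i=v_i-\bar v$ for the other patches as well. Put $B=\max_{i\in S}\|z_i\|_\infty$ and $\rho_k=|S\setminus R|/k$. Let $\Delta$ be the largest difference between two selected logits $qk_i^\top/\sqrt d$.

**Lemma 2 (formal statement).** *Let Assumption 3 hold and let $0<\delta<1$. Outside an event of probability at most $\delta$, the inclusion $R\subseteq S$ implies*

$$
\|\hat V_l-\bar v\|_\infty\le\nu\sqrt{\frac{2\log(2d/\delta)}{k}}+B\rho_k+B(e^\Delta-1).
$$

Here $S$ may depend on the data. If $S$ is treated as fixed, as in [2], one can take $R$ to be its relevant members, and the inclusion is automatic.

*Proof.* When $R\subseteq S$,

$$
\hat V_l-\bar v=\frac1k\sum_{i\in R}z_i+\frac1k\sum_{i\in S\setminus R}z_i+\sum_{i\in S}\Big(p_i-\frac1k\Big)z_i.
$$

The Chernoff bound and a union bound over the $d$ coordinates give $\|\sum_{i\in R}z_i\|_\infty\le\nu\sqrt{2|R|\log(2d/\delta)}$ with probability at least $1-\delta$. Since $|R|\le k$, this bounds the first term. The second term has norm at most $B\rho_k$. The third has norm at most $B(e^\Delta-1)$, because $e^{-\Delta}\le kp_i\le e^\Delta$. ∎
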